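\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,latexsym,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}
\sloppy

\title{On Lower Decoupling of Functions of Normal Vectors
with Singular Joint Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
Consider jointly normal standard vectors whose joint covariance matrix,
possibly singular, has norm at most an integer $\Lambda\ge2$, and whose
pairwise canonical correlations are at most $s<1$. For functions of Hermite
rank at least $C\Lambda^8$ we prove a lower decoupling inequality with the
constant $c(\Lambda)(1-s)^{\Lambda-1}$, whatever the number and the
dimensions of the vectors. The exponent $\Lambda-1$ is sharp.
}
\end{abstract}

\section{Results}

Let $\bar Y_\alpha=(Y_{\alpha,i})_{i=1,\dots,d_\alpha}$, $\alpha=1,\dots,N$,
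be jointly normal vectors, each of them standard. Denote by $R$ the
covariance matrix of all their coordinates, and by $s^*_{\alpha,\beta}$ the
largest singular value of its block
$(\mathsf{E}Y_{\alpha,i}Y_{\beta,j})_{i,j}$. Grigoriev and Molchanov
\cite{gm2} studied the inequality
\begin{equation}\label{decoup}
C_-\sum_{\alpha=1}^N\|\varphi_\alpha(\bar Y_\alpha)\|_2^2
\le\Big\|\sum_{\alpha=1}^N\varphi_\alpha(\bar Y_\alpha)\Big\|_2^2
\le C_+\sum_{\alpha=1}^N\|\varphi_\alpha(\bar Y_\alpha)\|_2^2
\end{equation}
and obtained the following.

\begin{Theorem}[\cite{gm2}]\label{TheoremOld}
Form the $N\times N$ matrix with zero diagonal and off-diagonal entries
$s^*_{\alpha,\beta}$, and let $\sigma_0$ be its largest eigenvalue. For
centered square-integrable summands, \eqref{decoup} holds with
$C_\pm=1\pm\sigma_0$.
\end{Theorem}

When all $d_\alpha=1$, the best constants are the extreme eigenvalues of $R$
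(see \cite{gm1}, and \cite{gz} for extensions). These results give no lower
bound if $R$ is singular, since linear summands can then cancel. We ask how
far such cancellation can go. Does the upper bound in (\ref{decoup}) force a
lower one, once polynomials up to a degree depending only on $C_+$ are
removed?

Two vectors must not have a linear combination in common, because any
function of it could cancel. So we assume that
\begin{equation}\label{cond}
\|R\|\le\Lambda,\qquad s^*_{\alpha,\beta}\le s<1\quad(\alpha\ne\beta).
\end{equation}
We say that $\varphi_\alpha$ has {\it Hermite rank at least $m$} if
$\varphi_\alpha(\bar Y_\alpha)$ is square-integrable and orthogonal to all
polynomials in $\bar Y_\alpha$ of degree less than $m$. The answer is
affirmative.

\begin{Theorem}\label{TheoremMain}
There is an absolute constant $C$ with the following property. If
\eqref{cond} holds with an integer $\Lambda\ge2$, then \eqref{decoup} holds
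for all functions $\varphi_\alpha$ of Hermite rank at least $C\Lambda^8$,
with
$$
C_-=c(\Lambda)(1-s)^{\Lambda-1},\qquad C_+=\Lambda,
$$
where $c(\Lambda)>0$ depends only on $\Lambda$. The exponent $\Lambda-1$
cannot be decreased, even if $C\Lambda^8$ is replaced by any other function
of $\Lambda$.
\end{Theorem}

For scalar variables we determine the required rank up to a factor of about
two.

\begin{Theorem}\label{TheoremScalar}
If \eqref{cond} holds with an integer $\Lambda\ge2$ and all $d_\alpha=1$,
then the lower bound in \eqref{decoup} holds for all functions of Hermite
rank at least $4\Lambda-1$, with $C_-=c(\Lambda)(1-s)^{4\Lambda-2}$ for some
$c(\Lambda)>0$. For the rank $2\Lambda-2$ and $s=\cos\frac{\pi}{2\Lambda}$
there is, in general, no positive constant $C_-$.
\end{Theorem}

The point of Theorem~\ref{TheoremMain} is that the rank depends on none of
$N$, $d_\alpha$, $s$. A rank that grows as $s\to1$ is easy to obtain (see
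Step~1 below). The least admissible rank for vectors lies between
$2\Lambda-1$ and $C\Lambda^8$; we do not determine its order.

In particular, under (\ref{cond}) the square-integrable solutions of
$\sum_\alpha\varphi_\alpha(\bar Y_\alpha)=0$ are polynomials of degree less
than $C\Lambda^8$. The classical differencing argument (cf.\ \cite{klr})
gives the degree $N-2$, as does the regularity theorem of Derksen and Sidman
\cite{ds}. The improvements of that theorem in \cite{ct}, \cite{hht} concern
generic subspaces and still grow with $N$. For $d_\alpha=1$, the Segre bound
\cite{nt} excludes exact identities of degree at least $2\Lambda-1$ (see
also \cite{ll}), but it gives no estimate of $C_-$. Closedness of sums of
Fock spaces over a fixed finite family of subspaces of $\mathbb{C}^d$ was
proved by Hartz \cite{hartz}. The exponent $\Lambda-1$ has an analogue for
Vandermonde matrices with clustered nodes \cite{bdgy}, \cite{db}.

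\section{Proof of Theorem \ref{TheoremMain}}

{\bf Step 1. Reduction to tensors.}
Let $H\subset L_2$ be the span of all the $Y_{\alpha,i}$, let $H_\alpha$ be
the span of the coordinates of $\bar Y_\alpha$, and let $\pi_\alpha$ be the
orthogonal projection of $H$ onto $H_\alpha$. Then (\ref{cond}) reads
$$
\sum_\alpha\pi_\alpha\le\Lambda I,\qquad
\|\pi_\alpha\pi_\beta\|\le s\quad(\alpha\ne\beta).
$$
Standard Euclidean norms and scalar products are denoted by $|\cdot|$ and
$\langle\cdot,\cdot\rangle$. The first condition is equivalent to
$|\sum\pi_\alpha x_\alpha|^2\le\Lambda\sum|x_\alpha|^2$.

As in \cite{gm2}, expand the summands in Wick's polynomials. Components of
different degrees are orthogonal. Those of degree $m$ are identified
isometrically with symmetric tensors in $H^{\otimes m}$, and the component
of $\varphi_\alpha(\bar Y_\alpha)$ becomes a tensor
$f_\alpha\in H_\alpha^{\otimes m}$ (see \cite[Ch.~4]{janson}). We allow
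arbitrary, not necessarily symmetric, $f_\alpha\in H_\alpha^{\otimes m}$.
Each inequality in (\ref{decoup}) then passes from $m$ to $m+1$: expand the
last factor in an orthonormal basis of $H$. The upper bound holds for $m=1$.
So it remains to prove, for one $m\le C\Lambda^8$, that
\begin{equation}\label{goal}
\sum_\alpha|f_\alpha|^2\le C(\Lambda)(1-s)^{1-\Lambda}
\Big|\sum_\alpha f_\alpha\Big|^2,\qquad f_\alpha\in H_\alpha^{\otimes m}.
\end{equation}
Here and below $C(\Lambda)$ denotes various constants depending only on
$\Lambda$.

For comparison, if $m\ge2$ and $\alpha\ne\beta$, then
$|\langle f_\alpha,f_\beta\rangle|\le
s^{m-2}|\pi_\beta^{(1)}f_\alpha|\,|\pi_\alpha^{(2)}f_\beta|$, where the
superscript indicates the tensor factor. This gives
$C_-=1-(\Lambda-1)s^{m-2}$, which for $\Lambda>2$ is negative when $s$ is
close to~1.

Instead, we look for one tensor of controlled norm whose projection onto
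every $H_\alpha^{\otimes m}$ is $f_\alpha$. We solve this problem for sets
of at most $\Lambda+1$ indices (Step~6) and glue the solutions (Step~7). The
estimate that permits the gluing (Steps~2--5) does not involve $s$. It uses
the standard \v Cech and Koszul differentials; for other complexes attached
to families of subspaces see \cite{derksen}, \cite{ct2}.

Set
$$
L=\Lambda+1,\qquad\tau^2=c_0L^{-3},\qquad n=C_0L^8,\qquad m=2n.
$$
The absolute constant $c_0\in(0,1)$ will be chosen small, and then the
integer $C_0$ large. Constants in $O(\cdot)$ are absolute and do not depend
on $c_0$, $C_0$. Let
$$
E=H\otimes H,\quad E_\beta=H_\beta\otimes H_\beta,\quad
V_\beta=E\ominus E_\beta,\quad
P_\beta=\pi_\beta\otimes\pi_\beta,\quad Q_\beta=I-P_\beta .
$$
Then $f_\alpha\in E_\alpha^{\otimes n}$, $\sum P_\beta\le\Lambda I$, and
$\|P_\alpha P_\beta\|\le s$ for $\alpha\ne\beta$.

\medskip
{\bf Step 2. Weights.}
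The following weights will make all sums over indices bounded independently
of $N$. We write $T\beta$ for $T\cup\{\beta\}$.

\begin{Lemma}\label{weights}
There are positive definite operators $W_T$ on $E$,
$T\subset\{1,\dots,N\}$, with $W_\emptyset=I$, such that the following holds
for $|T|\le L$, where $|x|_T^2=\langle W_Tx,x\rangle$:
\begin{itemize}
\item[\rm(a)] $|P_\beta x|_T\le11L|x|_T$ for every $\beta$;
\item[\rm(b)] $\sum_{\beta\notin T}W_{T\beta}\le9L^2W_T$;
\item[\rm(c)] $|\sum_{\beta\notin T}P_\beta x_\beta|_T^2
\le16L^2\sum_{\beta\notin T}|x_\beta|_{T\beta}^2$;
\item[\rm(d)] $W_{\{\beta\}}\ge P_\beta$ and
$\sum_\beta(W_{\{\beta\}}-P_\beta)\le\frac14I$.
\end{itemize}
\end{Lemma}

\begin{proof}
On symmetric operators on $H$ define the order-preserving maps
$$
\Phi_\beta(Z)=\pi_\beta Z\pi_\beta+\frac ZN,\qquad
\Phi=\sum_\beta\Phi_\beta,\qquad
\Psi=\sum_{k=0}^\infty\frac{\Phi^k}{(k+1)^2L^k}.
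$$
Since $\Phi(I)\le LI$, the series converges and $\Psi(I)\le2I$. Summing over
positive integers, we have
$\sum_{i+j=k}(ij)^{-2}=k^{-2}\sum_{i+j=k}(i^{-1}+j^{-1})^2\le7k^{-2}$.
Comparison of coefficients gives
\begin{equation}\label{psi}
Z\le\Psi(Z),\qquad\Psi\Phi\Psi(Z)\le7L\,\Psi(Z)\qquad(Z\ge0).
\end{equation}
Let $Z_\emptyset=I$ and
$Z_T=\sum\Psi\Phi_{\beta_1}\cdots\Psi\Phi_{\beta_t}(I)$, the sum being over
all orderings $(\beta_1,\dots,\beta_t)$ of $T$. These operators are positive
definite, and
\begin{gather}
\label{Z1}
\pi_\beta Z_T\pi_\beta\le7LZ_T\ \text{ for all }\beta,\qquad
\pi_\beta Z_T\pi_\beta\le Z_{T\beta}\ \text{ for }\beta\notin T,\\
\label{Z2}
\sum_{\beta\notin T}Z_{T\beta}\le(7|T|+2)LZ_T .
\end{gather}
The first inequality follows from (\ref{psi}), because $Z_T=\Psi(Z)$ with
$Z\ge0$ when $T\ne\emptyset$. The second follows from
$Z_{T\beta}\ge\Psi\Phi_\beta(Z_T)$. For (\ref{Z2}), insert $\Psi\Phi_\beta$
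into a term of $Z_T$ and sum over $\beta$. Each of the $|T|$ places before a
factor $\Psi$ costs at most $7L$ by (\ref{psi}), and the last place costs at
most $2L$.

Put $\rho=1/(8L)$ and
$$
W_{\{\beta\}}=P_\beta+\rho Z_{\{\beta\}}\otimes I,\qquad
W_T=\rho Z_T\otimes I\quad(|T|\ge2).
$$
Then $\rho Z_T\otimes I\le W_T\le2Z_T\otimes I$ for all $T$, and (a), (b),
(d) follow from (\ref{Z1}), (\ref{Z2}). For (c) we use the two tensor
factors separately, as in the usual row--column estimate for Schur products.
With $y_\beta=(Z_T^{1/2}\pi_\beta\otimes I)x_\beta$,
$$
\Big|\sum P_\beta x_\beta\Big|_T^2
\le2\Big|\sum(I\otimes\pi_\beta)y_\beta\Big|^2
\le2\Lambda\sum|y_\beta|^2
\le\frac{2\Lambda}{\rho}\sum|x_\beta|_{T\beta}^2,
$$
and $2\Lambda/\rho\le16L^2$.
\end{proof}

{\bf Step 3. The complex.}
Let $X=E\oplus V_1\oplus\dots\oplus V_N$ be the external orthogonal sum.
Consider $X^{\otimes n}\otimes\bigwedge\mathbb{R}^N$, where the exterior
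algebra has its usual basis $e_A$, $A\subset\{1,\dots,N\}$. We write its
elements as $g=\sum_Ag_A\otimes e_A$ and call the $n$ tensor factors
{\it positions}. A {\it cell} is the subspace obtained by choosing a set $A$
and one summand of $X$ in each position. A position has {\it label} $\beta$
if the chosen summand is $V_\beta$. A cell with $k$ labelled positions has
{\it level} $|A|$ and {\it degree} $|A|-k$. Let $\mathcal C$ be the sum of
the cells all of whose labels belong to $A$.

We need three kinds of projections onto sums of cells: $\chi_\beta$ keeps
the cells with $\beta\in A$; $B_\beta$ keeps those with $\beta\in A$ and no
label $\beta$; and $\ell_j$ keeps those in which position $j$ is labelled.

On $X$ let $p_\beta=P_\beta\oplus0$. Let $\iota_\beta$ be the inclusion of
the summand $V_\beta$ into the summand $E$, extended by zero, and let
$\iota=\sum\iota_\beta$. Thus $\iota_\beta^*$ maps $E$ to the summand
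$V_\beta$ by $Q_\beta$. Let $\omega$ equal $I$ on $E$ and $-I$ on the other
summands. An operator $x$ on $X$ is even if it commutes with $\omega$, and
odd if it anticommutes with $\omega$. By $x^{(j)}$ we denote $x$ acting in
position $j$, multiplied, if $x$ is odd, by $\omega$ in all the preceding
positions. Set
$$
\delta_\beta=\omega^{\otimes n}\otimes(e_\beta\wedge\,\cdot\,),\qquad
b_\beta=\frac1{\sqrt n}\sum_j\iota_\beta^{(j)},\qquad
\hat p_\beta=\frac1n\sum_jp_\beta^{(j)} .
$$
Odd operators in different positions anticommute with each other, and they
anticommute with every $\delta_\beta$.

The operators $\delta_\beta,b_\beta,\hat p_\beta$ preserve $\mathcal C$, and
we restrict them to $\mathcal C$. Their standard adjoints in $\mathcal C$
are as follows: $b_\beta^*=\chi_\beta n^{-1/2}\sum_j(\iota_\beta^*)^{(j)}$,
while $\delta_\beta^*$ applies $B_\beta$ and then removes $\beta$ from $A$,
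with the appropriate sign. Define
$$
D_\beta=\tau\delta_\beta+b_\beta,\qquad
h_\beta=\tau\hat p_\beta\delta_\beta^*+b_\beta^*,
$$
and let $\delta,b,D,h$ denote the sums over $\beta$. Since $\iota^2=0$, we
have $\delta^2=b^2=\delta b+b\delta=0$, so $D^2=0$. The operator $D$ raises
the degree by one, and $h$ lowers it by one.

Write $\{x,y\}=xy+yx$. For all $\beta,\gamma$,
\begin{equation}\label{bb}
\{b_\gamma,b_\beta^*\}=\frac{\chi_\beta}n\sum_j
(\iota_\gamma\iota_\beta^*+\iota_\beta^*\iota_\gamma)^{(j)} .
\end{equation}
If $\gamma\ne\beta$, then $\iota_\gamma\iota_\beta^*=0$,
$\{\delta_\gamma,h_\beta\}=0$, and
$$
\{b_\gamma,\hat p_\beta\delta_\beta^*\}
=(b_\gamma\hat p_\beta-\hat p_\beta b_\gamma)\delta_\beta^*
=-n^{-3/2}\sum_j(p_\beta\iota_\gamma)^{(j)}\delta_\beta^* .
$$
As $p_\beta\iota_\beta=0$, we obtain
\begin{equation}\label{Dh}
\{D,h\}=\sum_\beta(h_\beta D_\beta+D_\beta h_\beta)+F_1-\tau F_2,
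\end{equation}
where
$$
F_1=\frac1n\sum_j\sum_{\beta\ne\gamma}
\chi_\beta(\iota_\beta^*\iota_\gamma)^{(j)},\qquad
F_2=n^{-3/2}\sum_j\sum_\beta(p_\beta\iota)^{(j)}\delta_\beta^* .
$$
Further, $\delta_\beta b_\beta^*=0$ and
$b_\beta\hat p_\beta\delta_\beta^*=0$, so
$D_\beta h_\beta=\tau^2\hat p_\beta B_\beta+b_\beta b_\beta^*$. By
(\ref{bb}), $b_\beta b_\beta^*B_\beta
=n^{-1}\sum_j(Q_\beta\oplus0)^{(j)}B_\beta$. Since $P_\beta+Q_\beta=I$, on a
cell with $k$ labelled positions we have
\begin{equation}\label{bare}
D_\beta h_\beta=\tau^2\Big(1-\frac kn\Big)B_\beta
+b_\beta b_\beta^*(I-\tau^2B_\beta).
\end{equation}

\medskip
{\bf Step 4. A weighted scalar product.}
Extend $|\cdot|_T$ to $X$ by keeping the summands orthogonal and giving each
of them the norm it inherits as a subspace of $E$. A {\it marking} $a$
consists of a set $A$ and a map from $A$ to $\{1,\dots,n\}$. Let $T_j$ be
the preimage of $j$, and call position $j$ {\it marked} if
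$T_j\ne\emptyset$. Let $\langle\cdot,\cdot\rangle_a$ be the tensor scalar
product on $X^{\otimes n}$ that uses the weight $W_{T_j}$ in position $j$.
For $\beta\notin A$, let $a(\beta,j)$ be the extension of $a$ that sends
$\beta$ to $j$. On $\mathcal C$ put
$$
(g,g')=\sum_an^{-|A|}\langle g_A,g'_A\rangle_a,\qquad\|g\|^2=(g,g).
$$
Different cells remain orthogonal. The adjoint for this scalar product is
denoted by a dagger. Let $\mathcal G\subset\mathcal C$ be the sum of the
cells of level at most $L$ with at most $L$ labelled positions. On
$\mathcal G$ we have $\sum_\beta\chi_\beta\le LI$ and $\sum_j\ell_j\le LI$,
and at most $L$ positions are marked.

\begin{Lemma}\label{estimates}
For $g\in\mathcal G$ the following estimates hold.
\begin{itemize}
\item[\rm(i)] $\sum_\beta\|\delta_\beta g\|^2\le L\|g\|^2$.
\item[\rm(ii)]
$\sum_\beta\|(\hat p_\beta\delta_\beta^*)^\dagger g-\delta_\beta g\|^2
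\le(\frac14+O(L^3/n))\|g\|^2$.
\item[\rm(iii)] Both $\|b_\beta^\dagger g-b_\beta^*g\|$ and
$\|(b_\beta^*)^\dagger g-b_\beta g\|$ are at most $\eta\|\chi_\beta g\|$,
where $\eta=O(L^2/\sqrt n)$.
\item[\rm(iv)] $|(F_1g,g)|\le O(L^3/n)\|g\|^2$ and
$\|F_2g\|\le O(L^2/\sqrt n)\|g\|$.
\item[\rm(v)] If $g$ has level $L$, then
$\sum_\beta(\{b_\beta,b_\beta^*\}g,g)\ge(1-O(L^3/n))\|g\|^2$.
\end{itemize}
\end{Lemma}

\begin{proof}
For any $v_\beta\in\mathcal C$ the definition gives
\begin{equation}\label{nu}
\sum_\beta\|\delta_\beta v_\beta\|^2=\sum_an^{-|A|-1}\sum_j\nu_{a,j}^2,
\qquad\nu_{a,j}^2=\sum_{\beta\notin A}|v_{\beta,A}|^2_{a(\beta,j)} .
\end{equation}

(i) Take $v_\beta=g$. By (d), $\nu_{a,j}^2\le(\Lambda+\frac14)|g_A|_a^2$ for
unmarked $j$. By (b), $\nu_{a,j}^2\le9L^2|g_A|_a^2$ for marked $j$. Finally,
$\Lambda+\frac14+9L^3/n\le L$.

(ii) By duality we have to estimate
$\sum_\beta[(u_\beta,\delta_\beta g)-(\hat p_\beta\delta_\beta^*u_\beta,g)]$
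for arbitrary $u_\beta\in\mathcal C$. Only $B_\beta u_\beta$ matters, so we
may take $u_\beta=\delta_\beta v_\beta$ with $\chi_\beta v_\beta=0$. The sum
then equals
$$
\sum_an^{-|A|-1}\sum_j\sum_{\beta\notin A}
\Big[\langle v_{\beta,A},g_A\rangle_{a(\beta,j)}
-\langle p_\beta^{(j)}v_{\beta,A},g_A\rangle_a\Big].
$$
If $j$ is marked, the inner sum is $O(L)\nu_{a,j}|g_A|_a$ by (b) and (c).
Let $j$ be unmarked. By (d), the bracket is a nonnegative symmetric bilinear
form in $(v_{\beta,A},g_A)$, dominated by
$\langle\cdot,\cdot\rangle_{a(\beta,j)}$. Again by (d), the sum of these
forms over $\beta$, evaluated at $(g_A,g_A)$, is at most
$\frac14|g_A|_a^2+L|\ell_jg_A|_a^2$. So the modulus of the inner sum is at
most
$$
\nu_{a,j}\Big(\frac14|g_A|_a^2+L|\ell_jg_A|_a^2\Big)^{1/2}.
$$
The Cauchy--Schwarz inequality in $(a,j)$ and (\ref{nu}) give (ii).

(iii) The operators $b_\beta$, $b_\beta^*$ preserve $A$ and vanish if
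$\beta\notin A$, and
$$
(b_\beta u,v)-(u,b_\beta^*v)=\sum_{a:\,\beta\in A}n^{-|A|-1/2}\sum_j
\Big[\langle\iota_\beta^{(j)}u_A,v_A\rangle_a
-\langle u_A,(\iota_\beta^*)^{(j)}v_A\rangle_a\Big].
$$
The bracket vanishes for unmarked $j$. In a marked position $\iota_\beta$ is
a contraction, and $\iota_\beta^*$ has norm $O(L)$ by (a). Hence
$b_\beta^\dagger-b_\beta^*$ and its adjoint have norm $O(L^2/\sqrt n)$ on
the levels at most $L$.

(iv) For fixed $A$, the operator
$\sum_{\beta\ne\gamma\in A}\iota_\beta^*\iota_\gamma$ acts within the
labelled summands. It is a block matrix of order at most $L$ whose blocks
have weighted norm $O(L)$. Thus
$|(F_1g,g)|\le O(L^2/n)\sum_j\|\ell_jg\|^2$, which is the first claim. For
the second, take $v_\beta=\delta_\beta^*g$ in (\ref{nu}). On
$\bigoplus_{\gamma\in A}V_\gamma$ the operator $\iota$ has weighted norm at
most $\sqrt L$. By (c),
$$
|(F_2g)_A|_a^2\le\frac1{n^2}\sum_j
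\Big|\sum_{\beta\notin A}p_\beta^{(j)}\iota^{(j)}v_{\beta,A}\Big|_a^2
\le\frac{16L^3}{n^2}\sum_j\nu_{a,j}^2 .
$$
Therefore $\|F_2g\|^2\le16L^3n^{-1}\sum_\beta\|B_\beta g\|^2
\le16L^4n^{-1}\|g\|^2$.

(v) By (\ref{bb}), the operator $\sum_\beta\{b_\beta,b_\beta^*\}$ acts on
$g_A$ as the average over the positions of
$(\sum_{\beta\in A}Q_\beta)\oplus I$. In an unmarked position this is at
least $I$, because $\sum_{\beta\in A}Q_\beta\ge(L-\Lambda)I=I$. In a marked
position its norm is $O(L^2)$.
\end{proof}

{\bf Step 5. The main estimate.}
Let $\Theta$ be the projection onto the levels at most $L$. On
$\Theta\mathcal C$ put
$$
\tilde D=\Theta D,\qquad\Delta=\tilde Dh+h\tilde D .
$$
This is well defined since $h$ does not raise the level. Since $D$ does not
lower the level, $\tilde D^2=0$. Hence $\Delta$ commutes with $\tilde D$.
Let $\mathcal C^1\subset\mathcal G$ be the part of $\Theta\mathcal C$ of
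degree one.

\begin{Lemma}\label{main}
For $g\in\mathcal C^1$ we have $(\Delta g,g)\ge\frac12\tau^2\|g\|^2$.
\end{Lemma}

\begin{proof}
We use the inequality $(x,y)\ge\frac12\|x\|^2-\frac12\|x-y\|^2$. With
$x=D_\beta g$ and $y=h_\beta^\dagger g$, estimates (ii) and (iii) give
\begin{equation}\label{first}
\sum_\beta(h_\beta D_\beta g,g)\ge\frac12\sum_\beta\|D_\beta g\|^2
-\Big(\frac{\tau^2}4+O(L^5/n)\Big)\|g\|^2 .
\end{equation}
Likewise, $(b_\beta b_\beta^*u,u)\ge
\frac12\|b_\beta^*u\|^2-\frac12\eta^2\|\chi_\beta u\|^2$ for $u=B_\beta g$
and for $u=g-B_\beta g$. The images of these two vectors under $b_\beta^*$
are orthogonal, and $b_\beta b_\beta^*$ commutes with $B_\beta$. In a cell
of degree one at least one element of $A$ is not a label, so
$\sum_\beta B_\beta\ge I$ on $\mathcal C^1$. As $\tau^2\le\frac12$, formula
(\ref{bare}) yields
\begin{equation}\label{second}
\sum_\beta(D_\beta h_\beta g,g)\ge\frac14\sum_\beta\|b_\beta^*g\|^2
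+\big(\tau^2-O(L^5/n)\big)\|g\|^2 .
\end{equation}

Let $g_L$ be the component of $g$ of level $L$. Since
$Dg-\tilde Dg=\tau\delta g_L$,
$$
(\{D,h\}g,g)-(\Delta g,g)=\tau^2\sum_\beta
\big(\chi_\beta\delta g_L,(\hat p_\beta\delta_\beta^*)^\dagger g_L\big).
$$
By (i),
$\sum_\beta\|\chi_\beta\delta g_L\|^2=(L+1)\|\delta g_L\|^2
\le(L+1)^2L\|g_L\|^2$. By (i) and (ii),
$\sum_\beta\|(\hat p_\beta\delta_\beta^*)^\dagger g_L\|^2\le O(L)\|g_L\|^2$.
So the difference above is $O(\tau^2L^2)\|g_L\|^2$. Put
$S=\sum_\beta(\|D_\beta g\|^2+\|b_\beta^*g\|^2)$. From (\ref{Dh}),
(\ref{first}), (\ref{second}) and (iv) we get
\begin{equation}\label{third}
(\Delta g,g)\ge\frac S4
+\Big(\frac34\tau^2-O\Big(\frac{L^5}n+\frac{\tau L^2}{\sqrt n}\Big)\Big)
\|g\|^2-O(\tau^2L^2)\|g_L\|^2 .
\end{equation}

To estimate $g_L$, note that (iii) implies
$$
(\{b_\beta,b_\beta^*\}g_L,g_L)\le
2\|b_\beta g_L\|^2+2\|b_\beta^*g_L\|^2+\eta^2\|\chi_\beta g_L\|^2 .
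$$
The operators $b_\beta$, $b_\beta^*$ preserve the level. So (v), followed by
(i), gives
$$
\|g_L\|^2\le4\sum_\beta\big(\|b_\beta g\|^2+\|b_\beta^*g\|^2\big)
\le8S+8\tau^2L\|g\|^2 .
$$
Recall that $\tau^2=c_0L^{-3}$ and $n=C_0L^8$. Choose $c_0$ so that the last
term of (\ref{third}) has modulus at most $\frac14S+\frac18\tau^2\|g\|^2$.
Then choose $C_0$ so that the other error term is at most
$\frac18\tau^2\|g\|^2$.
\end{proof}

{\bf Step 6. Local solutions.}
From now on $n$ and $\tau$ depend only on $\Lambda$. Given
$f_\alpha\in E_\alpha^{\otimes n}$, we construct $g\in\mathcal C^1$ with
\begin{equation}\label{cocycle}
\tilde Dg=0,\qquad g_{\{\alpha\}}=f_\alpha,\qquad
\|g\|^2\le C(\Lambda)(1-s)^{1-\Lambda}\sum_\alpha|f_\alpha|^2 .
\end{equation}

Fix $\alpha$. For $\beta\ne\alpha$ the operator $M_\beta=P_\alpha Q_\beta$
on $E_\alpha$ satisfies $(1-s)I\le M_\beta\le I$. For $x\in E_\alpha$ put
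$G_\beta x=Q_\beta M_\beta^{-1}x-x$. Then $x+G_\beta x\in V_\beta$,
$G_\beta x\in V_\alpha$, and
\begin{equation}\label{G}
|G_\beta x|^2=\langle(M_\beta^{-1}-I)x,x\rangle
\le\frac{|P_\beta x|^2}{1-s}.
\end{equation}
Let $r_\beta$ be the odd operator on $X$ that vanishes on the orthogonal
complement of $E_\alpha$ and sends $x\in E_\alpha$ to the vector with
components $x+G_\beta x$ in the summand $V_\beta$ and $-G_\beta x$ in the
summand $V_\alpha$. Then $\iota r_\beta x=x$ for $x\in E_\alpha$. The
operators $\xi_j=\sum_{\beta\ne\alpha}\delta_\beta r_\beta^{(j)}$ commute.
For $J\subset\{1,\dots,n\}$ set
$$
z_{\alpha,J}=\Big(\prod_{j\in J}\xi_j\Big)(f_\alpha\otimes e_{\{\alpha\}}).
$$
This element of $\mathcal C$ has level $|J|+1$ and degree one. By the
anticommutation rules,
$\iota^{(j)}z_{\alpha,J}=-\delta z_{\alpha,J\setminus\{j\}}$ for $j\in J$,
and $\iota^{(j)}z_{\alpha,J}=0$ for $j\notin J$. For $0\le k\le L-2$ put
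$$
g^{(k)}=\lambda_k\sum_\alpha\sum_{|J|=k}z_{\alpha,J},\qquad
\lambda_0=1,\quad\lambda_k=\frac{\tau\sqrt n}{n-k+1}\lambda_{k-1}.
$$
Then
\begin{equation}\label{chain}
bg^{(0)}=0,\qquad bg^{(k)}+\tau\delta g^{(k-1)}=0\quad(1\le k\le L-2).
\end{equation}

We claim that $\|z_{\alpha,J}\|^2\le C(\Lambda)(1-s)^{-k}|f_\alpha|^2$ for
$|J|=k\le L-2$. Regard $X$ as a subspace of the sum of $N+1$ copies of $E$,
with the weights acting in each copy. Write $r_\beta=r'_\beta+r''_\beta$,
where $r'_\beta$ simply moves $x\in E_\alpha$ to the copy number $\beta$. By
(\ref{G}),
\begin{equation}\label{rr}
\sum_{\beta\ne\alpha}|r''_\beta x|^2\le\frac{2\Lambda}{1-s}|x|^2 .
\end{equation}
Expand $z_{\alpha,J}$ as a sum over distinct indices
$\beta_1,\dots,\beta_k\ne\alpha$; each set $A$ occurs $k!$ times. At the
cost of a factor $C(\Lambda)$ we may fix the choice of $r'$ or $r''$ in each
position of $J$, and also the positions to which the marking sends
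$\alpha,\beta_1,\dots,\beta_k$. It remains to sum the squared weighted norms
over $\beta_1,\dots,\beta_k$. An index carrying $r'$ affects the norm only
through the marking. We sum over these indices first, removing each from the
marking by (b). The remaining weights are at most $C(\Lambda)I$, again by
(b). Then (\ref{rr}) bounds the sum over the indices carrying $r''$, and the
claim follows.

Each set $A$ occurs in $z_{\alpha,J}$ for at most $L$ values of $\alpha$,
and $k\le\Lambda-1$. Therefore
\begin{equation}\label{gk}
\|g^{(k)}\|^2\le C(\Lambda)(1-s)^{1-\Lambda}\sum_\alpha|f_\alpha|^2 .
\end{equation}

The component of level $L$ costs no further power of $1-s$. Let $\mathcal K$
be the kernel of $b$ in the sum of the cells of level $L$ with $L-2$
labelled positions. By (\ref{chain}), $u=-\tau\delta g^{(L-2)}$ belongs to
$\mathcal K$, and $\|u\|\le C(\Lambda)\|g^{(L-2)}\|$ by (i). The operator
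$\{b,b^*\}=\sum_\beta\{b_\beta,b_\beta^*\}+F_1$ maps the finite-dimensional
space $\mathcal K$ to itself. By (iv) and (v) it is invertible there, with
inverse of norm at most $2$. So $u=bb^*u'$, where $u'\in\mathcal K$ and
$\|u'\|\le2\|u\|$. By (a), $\|b^*u'\|\le C(\Lambda)\|u'\|$. In view of
(\ref{chain}) and (\ref{gk}), the element
$$
g=g^{(0)}+\dots+g^{(L-2)}+b^*u'
$$
satisfies (\ref{cocycle}).

\medskip
{\bf Step 7. Conclusion.}
The operator $\Delta$ maps the finite-dimensional space
$\mathcal C^1\cap\ker\tilde D$ to itself. By Lemma~\ref{main}, this space
contains an element $g'$ with $\Delta g'=g$ and $\|g'\|\le2\tau^{-2}\|g\|$.
Thus $g=\tilde Dy$, where $y=hg'$. On level zero the weighted and the
standard norms coincide. So (i) and (ii), applied to a test vector of level
zero, show that $y_\emptyset\in E^{\otimes n}$ satisfies
$|y_\emptyset|\le C(\Lambda)\|g'\|$.

The component of the equation $g=\tilde Dy$ at $A=\{\alpha\}$ is
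$$
f_\alpha=\tau y_\emptyset+(by)_{\{\alpha\}} .
$$
The last term is a sum of tensors with one factor in $V_\alpha\subset E$, so
it is orthogonal to $f_\alpha$. Consequently,
$$
\sum_\alpha|f_\alpha|^2
=\tau\Big\langle y_\emptyset,\sum_\alpha f_\alpha\Big\rangle
\le C(\Lambda)\|g\|\,\Big|\sum_\alpha f_\alpha\Big| .
$$
Together with (\ref{cocycle}) this proves (\ref{goal}).

To see that the exponent is sharp, take independent standard normal
variables $\zeta,\zeta'$ and put
\begin{equation}\label{plane}
Y_\alpha=\zeta\cos\alpha\theta+\zeta'\sin\alpha\theta,\qquad
\alpha=1,\dots,N.
\end{equation}
For $N=\Lambda$ and small $\theta>0$, condition (\ref{cond}) holds with
$s=\cos\theta$. Fix any $m\ge1$ and let
$\varphi_\alpha(x)=(-1)^\alpha\binom{\Lambda-1}{\alpha-1}\,{:}x^m{:}$, where
${:}x^m{:}$ is Wick's polynomial of degree $m$. Then
$\sum\|\varphi_\alpha(Y_\alpha)\|_2^2$ does not depend on $\theta$. Up to a
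constant factor, $\sum\varphi_\alpha(Y_\alpha)$ corresponds to a finite
difference of order $\Lambda-1$ and step $\theta$ of the smooth curve
$t\mapsto(\cos t,\sin t)^{\otimes m}$. Its squared norm is at most
$C(\Lambda,m)\theta^{2\Lambda-2}$, while $1-s\sim\theta^2/2$.
$\Box$

\section{Proof of Theorem \ref{TheoremScalar}}

We use the solution of the Kadison--Singer problem \cite{mss}. The idea of
applying it to interpolation on separated sequences is borrowed from
\cite{ahmr}. We need the following form, due to Leake and Ravichandran
\cite[Theorem~1.4]{lr}. Let $r\ge2$ and $0<\mu<(1-1/r)^2$. For every matrix
$0\le M\le I$ with diagonal entries at most $\mu$, the indices can be
partitioned into $r$ classes so that each of the corresponding principal
submatrices has norm at most
$$
\Big(\sqrt{\frac1r-\frac\mu{r-1}}+\sqrt\mu\Big)^2<1 .
$$

Apply this to $M=I-R/\Lambda$, $\mu=1-1/\Lambda$, $r=2\Lambda$. Regarding
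the $Y_\alpha$ as unit vectors of $H$, we get $2\Lambda$ classes $K$ and a
number $\kappa=\kappa(\Lambda)\in(0,1]$ such that
\begin{equation}\label{riesz}
\Big|\sum_{\beta\in K}x_\beta Y_\beta\Big|^2
\ge\kappa\sum_{\beta\in K}x_\beta^2 .
\end{equation}
Let $Y_\alpha^\circ$ be the vectors of the dual bases, taken in the span of
each class. Their joint Gram matrix has norm at most $2\Lambda/\kappa$.

Fix $\alpha$ and a nonempty class $K$ not containing it. Write
$Y_\alpha=y+\sum_ic_iY_{\beta_i}$, where $\beta_1,\beta_2,\dots$ enumerate
$K$, the vector $y$ is orthogonal to all the $Y_{\beta_i}$, and
$|c_1|\ge|c_2|\ge\dots$. Then
$$
1-s\le|Y_\alpha-c_1Y_{\beta_1}|^2\le|y|^2+\Lambda\sum_{i\ge2}c_i^2 .
$$
Split $K$ into two parts according to the parity of $i$. The sum of $c_i^2$
over either part is at least $\frac12\sum_{i\ge2}c_i^2$. By (\ref{riesz}),
the squared distance from $Y_\alpha$ to the span of either part is at least
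$$
|y|^2+\frac\kappa2\sum_{i\ge2}c_i^2\ge t^2,\qquad
t^2=\frac{\kappa(1-s)}{2\Lambda}.
$$
So for each part there is a vector $w\in H$ orthogonal to it, with
$\langle w,Y_\alpha\rangle=1$ and $|w|\le1/t$. For an empty class we take
$w=Y_\alpha$ twice.

Let $w_\alpha$ be the tensor product of these $4\Lambda-2$ vectors, and let
$m=4\Lambda-1$. The system $Y_\alpha^\circ\otimes w_\alpha$ is biorthogonal
to $Y_\alpha^{\otimes m}$, and
$$
\Big|\sum_\alpha x_\alpha Y_\alpha^\circ\otimes w_\alpha\Big|^2
\le\frac{2\Lambda}\kappa\,t^{-2(4\Lambda-2)}\sum_\alpha x_\alpha^2 .
$$
Pairing this tensor with $\sum x_\alpha Y_\alpha^{\otimes m}$, we obtain
$$
\Big|\sum_\alpha x_\alpha Y_\alpha^{\otimes m}\Big|^2
\ge\frac\kappa{2\Lambda}\,t^{2(4\Lambda-2)}\sum_\alpha x_\alpha^2 .
$$
By Step~1 of Section~2 this is the required lower bound.

Finally, take $N=2\Lambda$ and $\theta=\pi/N$ in (\ref{plane}). Then
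$\sum\pi_\alpha=\Lambda I$, so (\ref{cond}) holds with $s=\cos\theta$. The
symmetric tensors of order $2\Lambda-2$ over the plane form a space of
dimension $2\Lambda-1<N$. Hence the variables
${:}Y_\alpha^{2\Lambda-2}{:}$ are linearly dependent.
$\Box$

\end{document}
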